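# SLICEWISE SUPREMA AND RENORMINGS WITH THE MAZUR INTERSECTION PROPERTY

Claude

*Autonomous unpublished manuscript*

Simons asked for a description of the Banach spaces in which every convex set of linear functionals with pointwise supremum equal to the norm also has the norm as its slicewise supremum. We describe these spaces up to isomorphism. For an arbitrary infinite-dimensional real Banach space $E$, we prove that four conditions are equivalent: $E$ can be renormed to have Simons's property; $E$ can be renormed to be nicely smooth; $E$ can be renormed to have the Mazur intersection property; and $E$ contains a convexly independent set whose cardinality is the density character of $E^*$. The space need not be Asplund, and no additional axiom of set theory is used. In particular, a space with a fundamental biorthogonal system has these renormings exactly when it has the same density character as its dual. We also give negative answers to Simons's two other questions on this property, which concern a fixed norm.

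## 1. INTRODUCTION

Throughout, $E$ is an infinite-dimensional real Banach space and $B$ is the closed unit ball of $E^*$. We write $\operatorname{dens}$ for density character in the norm topology and $|A|$ for the cardinality of a set $A$, and we put
$$\kappa:=\operatorname{dens}E^*.$$

While studying regularisations of convex functions, Simons [16] introduced a strong notion of supremum. A convex function $g$ is the *slicewise supremum* of a family of its minorants if each bounded closed convex subset of $E\times\mathbb R$ at a positive distance from the epigraph of $g$ is at a positive distance from the epigraph of a single member of the family (see [16, Theorem 16]). He singled out the following property of a norm: for every nonempty bounded convex set $\Omega\subset E^*$,

$$\sup_{\omega\in\Omega}\omega=\|\ \|\text{ pointwise}\quad\Longrightarrow\quad\sup_{\omega\in\Omega}\omega=\|\ \|\text{ slicewise}.\tag{S}$$

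By [16, (18.4)], (S) holds if and only if *every slice of $B$ contains a weak\* slice of $B$*. We shall always use (S) in this form. Three questions are left open in [16, Remark 18].

QUESTION 1. Can (S) be described by standard notions of Banach space theory?

QUESTION 2. Does (S) force $B$ to be the norm-closed convex hull of its exposed points?

QUESTION 3. If (S) fails, must some nonzero element of $E^{**}$ have a 1-norming kernel?

Two classical properties lie on either side of (S). The stronger is the *Mazur intersection property*: every bounded closed convex set is an intersection of closed balls. Giles, Gregory and Sims [4, Theorem 2.1] proved that this holds if and only if the weak\* denting points of $B$ are norm dense in the unit sphere of $E^*$. (A *weak\* denting point* lies in weak\* slices of arbitrarily small diameter.) The weaker is Godefroy's property of being *nicely smooth* [5, 2]: no proper norm-closed subspace of $E^*$ is 1-norming. Question 3 asks whether nicely smooth norms satisfy (S). They need not.

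EXAMPLE 1. Let $E:=c$, let $\delta_n$ be the coordinate functionals and let $\delta_\infty$ be the limit functional. Put $h:=\delta_1+\frac12\delta_\infty$, and renorm $E$ by the supremum of the functionals $\pm h,\pm\delta_1,\pm\delta_2,\dots$. The convex hull of these functionals has $\delta_\infty$ in its weak\* closure. It does not have $\delta_\infty$ in its norm closure, since the coefficient of $\delta_\infty$ is at most $\frac12$ on it. So (S) fails, by [16, Theorem 17].

However, the new norm agrees with $h$ near $(1,1,\dots)$, with $\delta_1$ near $(1,-\frac12,-\frac12,\dots)$, and with $\delta_n$ near the $n$th unit vector when $n\geqslant2$. These functionals are thus Fréchet derivatives of the norm, and by Šmulyan's criterion they belong to every closed 1-norming subspace. Their span is dense, so the norm is nicely smooth.

The answer to Question 2 is also negative (Theorem 14). Our main result, Theorem 8, shows that all these distinctions disappear under renorming, and that a single cardinal invariant decides whether the renormings exist. Call a subset of $E$ *convexly independent* if none of its points lies in the closed convex hull of the others.

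*The space $E$ has an equivalent norm satisfying (S) if and only if it has an equivalent nicely smooth norm, if and only if it has an equivalent norm with the Mazur intersection property, if and only if it contains a convexly independent set of cardinality $\operatorname{dens}E^*$.*

The problem of renorming with the Mazur intersection property is surveyed in [8]. For separable spaces the criterion is separability of the dual (see [14, 4]). Jiménez-Sevilla and Moreno [10] obtained such a renorming whenever $E^*$ has a fundamental biorthogonal system whose coefficient functionals lie in $E$. They deduced that every Banach space embeds in a space with the property, so the class extends far beyond the Asplund spaces. They also showed that Kunen's Asplund space, constructed under the continuum hypothesis, has no such renorming. Bačák and Hájek [1] proved that, under Martin's Maximum, every Asplund space of density $\omega_1$ has one. Theorem 8 replaces the sufficient condition of [10] by a necessary and sufficient one, valid in every Banach space.

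## 2. IRREDUNDANT SETS

For $A\subset E^*$, let $[A]$ be the weak\*-closed convex hull of $A$ and let $p_A(x):=\sup\langle x,A\rangle$, with $p_\emptyset:=-\infty$. Thus $h\in[A]$ if and only if $h\leqslant p_A$ on $E$. If $C$ is nonempty, convex and weak\* compact, its weak\* slices are the sets
$$S(C,x,\beta):=\{h\in C:\langle x,h\rangle>p_C(x)-\beta\}\qquad(x\in E,\ \beta>0).$$
Since $C+rB$ is weak\* compact for $r\geqslant 0$, the separation theorem gives
$$\operatorname{dist}(h,C)=\sup_{\|x\|\leqslant1}\big(\langle x,h\rangle-p_C(x)\big).\tag{1.1}$$

We write $\operatorname{gen}(A)$ for the least cardinality of a subset $A_0$ of $A$ with $p_{A_0}=p_A$. We call $A$ *irredundant* if $h\notin[A\setminus\{h\}]$ for all $h\in A$. In other words, removing any member lowers the pointwise supremum somewhere. In this case $\operatorname{gen}(A)=|A|$.

LEMMA 2. *Let $C_1,C_2\subset E^*$ be nonempty, convex and weak\* compact, let $C$ be the convex hull of their union, and suppose that $p_{C_2}(x)<p_{C_1}(x)$. Given $\beta,\eta>0$, there is $\beta'>0$ such that $S(C,x,\beta')\subset S(C_1,x,\beta)+\eta B$.*

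PROOF: If $c=(1-t)c_1+tc_2$ with $c_i\in C_i$ and $t\in[0,1]$, then
$$p_C(x)-\langle x,c\rangle\geqslant(1-t)\big(p_{C_1}(x)-\langle x,c_1\rangle\big)+t\big(p_{C_1}(x)-p_{C_2}(x)\big).$$
When the left side is small, so are $t$ and $p_{C_1}(x)-\langle x,c_1\rangle$. Since $C$ is bounded, the result follows. ∎

The next lemma turns irredundant sets into a norm. Its proof uses the distance-function method of Lancien [12] and Raja [15].

LEMMA 3. *Suppose that $D_1,D_2,\dots$ are nonempty bounded irredundant sets whose union is norm dense in $E^*$. Then $E$ has an equivalent norm with the Mazur intersection property, for which the strongly exposed points of the dual ball are dense in the dual sphere.*

PROOF: Put $C_n:=[D_n]$. Let $C_{n,m}$ be what is left of $C_n$ after all its weak\* slices of diameter at most $1/m$ are removed. This set is convex and weak\* compact. It is disjoint from $D_n$: for $h\in D_n$, apply Lemma 2 to $\{h\}$ and $[D_n\setminus\{h\}]$, the case $D_n=\{h\}$ being trivial.

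List the nonempty sets among the $C_n$ and $C_{n,m}$ as $G_1,G_2,\dots$, and define
$$\Psi(h):=\|h\|^2+\sum_ic_i\big(\operatorname{dist}(h,G_i)^2+\operatorname{dist}(-h,G_i)^2\big).$$
Here the $c_i>0$ are so small that the series converges uniformly on bounded sets. The function $\Psi$ is even, convex, norm continuous and weak\* lower semicontinuous, and $\Psi(h)\geqslant\Psi(0)+\|h\|^2$. For each rational $q>\Psi(0)$, the Minkowski functional $\|\ \|_q$ of $\{\Psi\leqslant q\}$ is therefore an equivalent dual norm. So is
$$N(h):=\Big(\sum_qa_q\|h\|_q^2\Big)^{1/2},$$
for sufficiently small $a_q>0$.

Let $0\neq h\in D_n$. Suppose that $N(h_k)\to N(h)$ and $N(f_k)\to N(h)$, where $f_k:=\frac12(h+h_k)$. We claim that $\|h_k-h\|\to0$.

For every nonnegative convex function $\varphi$,
$$\tfrac12\varphi(h)^2+\tfrac12\varphi(h_k)^2-\varphi(f_k)^2\geqslant\tfrac14\big(\varphi(h)-\varphi(h_k)\big)^2.\tag{3.1}$$
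Applying this to the terms of $N^2$, we find that $\|h_k\|_q$ and $\|f_k\|_q$ tend to $\|h\|_q$ for every $q$. Now $\|h\|_q<1$ when $q>\Psi(h)$, and $\|h\|_q>1$ when $\Psi(0)<q<\Psi(h)$. Hence $\Psi(h_k)$ and $\Psi(f_k)$ tend to $\Psi(h)$. Applying (3.1) to the terms of $\Psi$, we obtain $\operatorname{dist}(h_k,C_n)\to0$ and, whenever $C_{n,m}\neq\emptyset$,
$$\operatorname{dist}(f_k,C_{n,m})\to\operatorname{dist}(h,C_{n,m})>0.$$

Choose $g_k\in C_n$ with $\|g_k-h_k\|\to0$, and fix $m$. For large $k$, the point $\frac12(h+g_k)$ lies outside $C_{n,m}$, and so it lies in a slice of $C_n$ of diameter at most $1/m$. That slice contains $h$ or $g_k$, whence $\|h-g_k\|\leqslant2/m$. This proves the claim.

Thus $N$ is locally uniformly rotund at each point $f$ of a dense subset of its unit sphere. Given such an $f$ and $\eta>0$, choose $\beta>0$ so that $N(g)\leqslant1$ and $N(f+g)>2-2\beta$ imply $N(f-g)<\eta$. Take $x\in E$ of new norm one with $\langle x,f\rangle>1-\beta$. The slice of the new dual ball given by $x$ and $\beta$ contains $f$ and lies within $\eta$ of $f$. So $f$ is a weak\* denting point. In the same way, any norm-one element of $E^{**}$ with value 1 at $f$ strongly exposes $f$. The result follows from [4, Theorem 2.1]. ∎

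## 3. THIN SETS

For $Y\subset E$, put
$$B_Y:=\{u\in B:\langle y,u\rangle=0\text{ for all }y\in Y\}.$$
Let $\varepsilon>0$. We call a bounded set $A\subset E^*$ *$\varepsilon$-thin* if
$$h+\varepsilon B_Y\not\subset[A]\qquad\text{whenever }h\in A,\ Y\subset E\text{ and }|Y|<|A|.$$
Every subset of an $\varepsilon$-thin set is $\varepsilon$-thin. Thin sets can be perturbed into irredundant ones, as follows.

LEMMA 4. *Let $0<\varepsilon\leqslant1$, let $A\subset2B$ be $\varepsilon$-thin, and suppose that there is $L\subset B$ with $\operatorname{gen}(L)\geqslant|A|$. Then there is a countable union $G\subset4B$ of irredundant sets such that $A\subset G+2\varepsilon B$.*

PROOF: We may assume that $A\ne\emptyset$. Write $A=\{h_\alpha:\alpha<|A|\}$ and $K:=[A]$. We construct $g_\alpha\in E^*$ and $w_\alpha\in E$, with some auxiliary data, by recursion on $\alpha$. Stage $\alpha$ has three steps.

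*Step 1.* By thinness, choose $u_\alpha\in B$ vanishing at all $w_\beta$ $(\beta<\alpha)$, such that
$$k_\alpha:=h_\alpha+\varepsilon u_\alpha\notin K.$$
Choose an integer $m=m_\alpha\geqslant1/\varepsilon$ with $\operatorname{dist}(k_\alpha,K)\geqslant4/m$.

*Step 2.* For $n\geqslant0$, put $I_n:=\{\beta<\alpha:m_\beta=m,\ n_\beta=n\}$. Let $n_\alpha$ be the *least* $n$ for which there is $l\in L$ with
$$k_\alpha+l/m\notin[\{g_\beta:\beta\in I_n\}].\tag{4.1}$$
Let $l_\alpha$ be such an $l$, and put $g_\alpha:=k_\alpha+l_\alpha/m$.

We must check that such an $n$ exists. It is enough to show that some $I_n$ is empty. Suppose that none is. Since $|\alpha|<\operatorname{gen}(L)$, there are $x\in E$, $l\in L$ and $\delta>0$ such that
$$\langle x,l_\gamma\rangle\leqslant\langle x,l\rangle-\delta\qquad(\gamma<\alpha).$$
Put $s_n:=\sup\{\langle x,k_\beta\rangle:\beta\in I_n\}$. If $\beta\in I_{n+1}$, the minimality of $n_\beta$ gives $k_\beta+l/m\in[\{g_\gamma:\gamma\in I_n\}]$. Consequently,
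$$\langle x,k_\beta\rangle+\langle x,l\rangle/m\leqslant s_n+(\langle x,l\rangle-\delta)/m.$$
Thus $s_{n+1}\leqslant s_n-\delta/m$ for every $n$. This is impossible, because all the $k_\beta$ lie in $3B$.

*Step 3.* By (4.1), there are $v_\alpha\in E$ with $\|v_\alpha\|\leqslant1$ and an integer $r_\alpha\geqslant1$ such that
$$\langle v_\alpha,g_\alpha-g_\beta\rangle\geqslant1/r_\alpha\qquad(\beta\in I_{n_\alpha}).\tag{4.2}$$
Put $\eta_\alpha:=1/(24m_\alpha r_\alpha)$ and $d_\alpha:=\operatorname{dist}(g_\alpha,K)$, so that $d_\alpha\geqslant3/m_\alpha$. By (1.1), choose $w_\alpha$ with $\|w_\alpha\|\leqslant1$ and
$$\langle w_\alpha,g_\alpha\rangle\geqslant p_K(w_\alpha)+d_\alpha-\eta_\alpha.\tag{4.3}$$
This completes the recursion.

Clearly $\|g_\alpha-h_\alpha\|\leqslant2\varepsilon$ and $\|g_\alpha\|\leqslant4$. Divide the indices into countably many classes according to the four integers
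$$m_\alpha,\quad n_\alpha,\quad r_\alpha,\quad\lfloor d_\alpha/\eta_\alpha\rfloor.$$
Fix a class, with common values $m$, $r$, $\eta$, and fix $\alpha$ in it. Put $z:=w_\alpha+v_\alpha/(8m)$, and let $\beta\neq\alpha$ be in the same class.

If $\beta<\alpha$, then (1.1) gives $\langle w_\alpha,g_\beta\rangle\leqslant p_K(w_\alpha)+d_\alpha+\eta$. By (4.2) and (4.3),
$$\langle z,g_\alpha-g_\beta\rangle\geqslant-2\eta+\frac1{8mr}=\eta.$$
If $\beta>\alpha$, then $\langle w_\alpha,u_\beta\rangle=0$, so $\langle w_\alpha,g_\beta\rangle\leqslant p_K(w_\alpha)+1/m$. Since $\|g_\alpha-g_\beta\|\leqslant8$,
$$\langle z,g_\alpha-g_\beta\rangle\geqslant\Big(\frac3m-\eta-\frac1m\Big)-\frac1m\geqslant\eta.$$
So the $g_\alpha$ in each class form an irredundant set. ∎

## 4. RENORMING AND SLICEWISE SUPREMA

Lemmas 3 and 4 reduce the renorming problem to that of approximating $B$ by countably many thin sets. We cannot rely on small slices to find these, since $E$ may contain any prescribed Banach space. We shall see that the equality $\operatorname{dens}E=\operatorname{dens}E^*$ is enough by itself.

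For an infinite cardinal $\lambda$ and $\varepsilon>0$, put $K_0(\lambda,\varepsilon):=B$, and let $K_{n+1}(\lambda,\varepsilon)$ be the weak\* closure of
$$\{h:h+\varepsilon B_Y\subset K_n(\lambda,\varepsilon)\text{ for some }Y\subset E\text{ with }|Y|<\lambda\}.$$
The sets $K_n(\lambda,\varepsilon)$ are convex and weak\* compact. They decrease with $n$ and increase with $\lambda$. Directly from the definitions,
$$\text{every subset of }K_n(\lambda,\varepsilon)\setminus K_{n+1}(\lambda,\varepsilon)\text{ of cardinality at most }\lambda\text{ is }\varepsilon\text{-thin}.\tag{4.4}$$

Theorem 6 says that, for suitable $\lambda$, this derivation reaches the empty set in finitely many steps. Its proof uses the branching argument of Čech and Pospíšil [3]. Theorem 7 supplies the thin sets, and Theorem 8 assembles the results. When $\kappa$ is regular, only Theorem 6(i) and the first case of Theorem 7 are needed.

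Large convexly independent sets were used as a necessary condition in [10]. For cardinality $\omega_1$, their relation to the weak\* density of convex sets was studied in [7]. The implication that needs the work in Theorem 8 is (f)$\Longrightarrow$(a).

## 5. RESULTS

We write $\operatorname{cf}\lambda$ for the cofinality of $\lambda$. Recall that $\kappa$ is a *strong limit* if $2^\mu<\kappa$ for all $\mu<\kappa$.

LEMMA 5. *Suppose that $\operatorname{dens}E=\kappa$ is an uncountable strong limit. Let $Y\subset E$ and $A\subset E^*$ have cardinality less than $\kappa$. Then there are $x\in E$ and $u\in B_Y$ such that $\|x\|\leqslant2$, $x$ vanishes on $A$, and $\langle x,u\rangle=\frac12$.*

PROOF: Repeated use of Riesz's lemma gives a sequence of unit vectors of length $\kappa$, each at distance greater than $\frac12$ from the span of $Y$ and its predecessors. There are fewer than $\kappa$ real functions on $A$, so two of these vectors agree on $A$. Let $x$ be their difference, and obtain $u$ from the Hahn–Banach theorem. ∎

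THEOREM 6. *Suppose that $\operatorname{dens}E=\kappa$, $\lambda\leqslant\kappa$ and $\operatorname{cf}\lambda>\omega$. Suppose also that either*

(i) *$\lambda$ is regular and $2^\lambda>\kappa$, or*

(ii) *$\lambda=\kappa$ is a strong limit.*

*Then, for each $\varepsilon>0$, there is $n$ such that $K_n(\lambda,\varepsilon)=\emptyset$.*

PROOF: Write $K_n:=K_n(\lambda,\varepsilon)$, and suppose that all these sets are nonempty. Then $K:=\bigcap_nK_n\neq\emptyset$. We first prove the following.

(6.1) *If $k\in K$, $X\subset E$ and $|X|<\operatorname{cf}\lambda$, then there are $h\in K$ and $Y\supset X$ such that $h=k$ on $X$, $|Y|<\lambda$ and $h+\varepsilon B_Y\subset K$.*

Let $F\subset X$ be finite and $n\geqslant1$. Since $k\in K_{n+1}$, there are $h_{F,n}$ and $Y_{F,n}$ such that
$$|h_{F,n}-k|<1/n\text{ on }F,\qquad|Y_{F,n}|<\lambda,\qquad h_{F,n}+\varepsilon B_{Y_{F,n}}\subset K_n.$$
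There are fewer than $\operatorname{cf}\lambda$ pairs $(F,n)$, so $Y:=X\cup\bigcup Y_{F,n}$ has cardinality less than $\lambda$. Any weak\* cluster point $h$ of the net $(h_{F,n})$ satisfies (6.1).

In both cases we shall choose vectors $x_\xi$ and numbers $c_\xi$, for $\xi<\operatorname{cf}\lambda$, so that the sets
$$F_\xi:=\{k\in K:\langle x_\zeta,k\rangle=c_\zeta\text{ for all }\zeta<\xi\}\qquad(\xi\leqslant\operatorname{cf}\lambda)$$
are nonempty. Compactness takes care of limit stages. If $\xi<\operatorname{cf}\lambda$ and $F_\xi\neq\emptyset$, then (6.1) provides $h$ and $Y$ with
$$|Y|<\lambda\quad\text{and}\quad h+\varepsilon B_Y\subset F_\xi.\tag{6.2}$$

*Case (i).* The span of $Y$ is not dense in $E$. So there are a unit vector $x_\xi$ and $u\in B_Y$ with $\langle x_\xi,u\rangle=\frac12$. By (6.2), either of the two values
$$c_\xi:=\langle x_\xi,h\rangle\pm\varepsilon/2$$
makes $F_{\xi+1}$ nonempty. Follow both alternatives at every stage, letting $h$ and $x_\xi$ depend only on the earlier signs. Each of the $2^\lambda$ sequences of signs yields a point of the corresponding set $F_\lambda$. Two such points are at distance at least $\varepsilon$, as we see at the first stage where their signs differ. This contradicts $2^\lambda>\operatorname{dens}E^*$.

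*Case (ii).* Write a dense subset of $B$ as $\bigcup_{\xi<\operatorname{cf}\kappa}D_\xi$, with $|D_\xi|<\kappa$. At stage $\xi$, apply Lemma 5 to $Y$ and $D_\xi$ to obtain $x_\xi$ and $u$. One of the numbers $\langle x_\xi,h\pm\varepsilon u\rangle$ has modulus at least $\varepsilon/2$, and we take it as $c_\xi$. A point of $F_{\operatorname{cf}\kappa}$ is then at distance at least $\varepsilon/4$ from every $D_\xi$, which is again a contradiction. ∎

THEOREM 7. *Suppose that $\operatorname{dens}E=\kappa>\omega$, and let $0<\varepsilon\leqslant1$. Then there are countably many $\varepsilon$-thin subsets of $2B$, each of cardinality at most $\kappa$, whose union $U$ satisfies $B\subset U+2\varepsilon B$.*

PROOF: Let $D$ be a dense subset of $B$ with $|D|=\kappa$, and put $\theta:=\operatorname{cf}\kappa$. It suffices to arrange that $D\subset U+\varepsilon B$.

We begin with an observation about the case when $\kappa$ is singular and is not a strong limit. There is then $\mu$ with $\theta\leqslant\mu<\kappa$ and $2^\mu\geqslant\kappa$. König's theorem gives $\operatorname{cf}(2^\mu)>\mu$, so $2^\mu>\kappa$. Therefore
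$$\text{Theorem 6(i) applies to every regular }\lambda\text{ with }\mu<\lambda<\kappa.\tag{7.1}$$

CASE 1. *Either $\kappa$ is regular, or $\kappa$ is a strong limit and $\theta>\omega$.* Theorem 6 applies with $\lambda:=\kappa$. By (4.4), $D$ is a finite union of $\varepsilon$-thin sets.

CASE 2. *$\theta=\omega$.* Write $D=\bigcup_nD_n$ with $|D_n|<\kappa$. If $\kappa$ is not a strong limit, then (7.1) and (4.4) split each $D_n$ into finitely many $\varepsilon$-thin sets. If $\kappa$ is a strong limit, then $D_n$ is itself $\varepsilon$-thin. Indeed, given $h\in D_n$ and $|Y|<\kappa$, Lemma 5 supplies $u\in B_Y$ and a vector that vanishes on $[D_n]$ but not at $h+\varepsilon u$.

CASE 3. *$\omega<\theta<\kappa$, and $\kappa$ is not a strong limit.* Fix an increasing sequence $(\lambda_j)_{j<\theta}$ of regular cardinals in $(\mu,\kappa)$ with supremum $\kappa$. We now have $\theta$ different derivations, and we combine them by moving the points of $D$ slightly.

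*Step 1: a uniform estimate.* The least $n$ for which $K_n(\lambda_j,\varepsilon)=\emptyset$ is a nondecreasing function of $j$. It is bounded, because $\theta$ is regular and uncountable. So, for $h\in D$, there is a largest $n$ such that $h\in\bigcup_jK_n(\lambda_j,\varepsilon)$. For this $n$, put $T_j:=K_n(\lambda_j,\varepsilon)$.

We claim that there is $\delta\in\{\varepsilon,\varepsilon/2,\varepsilon/3,\dots\}$ such that
$$h+\varepsilon B_Y\not\subset T_j+4\delta B\qquad\text{for all }j<\theta\text{ and all }Y\subset E\text{ with }|Y|<\kappa.\tag{7.2}$$
Otherwise, for each $i\geqslant1$ choose $j_i$ and $Y^i$ that violate (7.2) with $\delta=\varepsilon/i$. Put $Y:=\bigcup_iY^i$. Since $\theta>\omega$, there is $j<\theta$ above all the $j_i$ with $|Y|<\lambda_j$. Then $h+\varepsilon B_Y\subset T_j$, so $h\in K_{n+1}(\lambda_j,\varepsilon)$. This contradicts the choice of $n$.

There are only countably many pairs $(n,\delta)$. Fix one, and let $A$ be the set of points of $D$ to which it has been assigned. It is enough to treat $A$.

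*Step 2: the perturbation.* Put $M_m:=K_m(\lambda_0,\delta)$ and $p_m:=p_{M_m}$. By (7.1), $M_m$ is empty for large $m$. We construct an increasing sequence $(Y_j)_{j<\theta}$ of rational-linear subspaces of $E$, each of cardinality at most $\theta$, with the following property.

(7.3) *If $y\in Y_j$, $k\in M_m$ and $\langle y,k\rangle>p_{m+1}(y)$, then there are $u\in B_{Y_j}$ and $w\in Y_{j+1}$ such that $\langle w,k+\delta u\rangle>p_m(w)$.*

Start with $Y_0:=\{0\}$ and take unions at limit stages. Given $Y_j$, consider $y\in Y_j$, $m\geqslant0$ and a rational $q>p_{m+1}(y)$. The weak\* compact set
$$Q:=\{k\in M_m:\langle y,k\rangle\geqslant q\}$$
is disjoint from $M_{m+1}$. Since $|Y_j|<\lambda_0$, for each $k\in Q$ there are $u\in B_{Y_j}$ and $w\in E$ with $\langle w,k+\delta u\rangle>p_m(w)$. This inequality is a weak\* open condition on $k$, so finitely many pairs $(u,w)$ serve for all of $Q$. Let $Y_{j+1}$ be the rational span of $Y_j$ and all the vectors $w$ obtained in this way as $y$, $m$ and $q$ vary. This gives (7.3).

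Put $Z:=\bigcup_{j<\theta}Y_j$. For $h\in A$, let $m=m(h)$ be the largest integer such that $h\leqslant p_m$ on $Z$. By the Hahn–Banach theorem, some $k\in M_m$ agrees with $h$ on $Z$. By maximality, $\langle y,k\rangle>p_{m+1}(y)$ for some $y\in Z$. Choose $j(h)<\theta$ so large that $y\in Y_{j(h)}$ and $h\in T_{j(h)}$. By (7.3), there is $u_h\in B_{Y_{j(h)}}$ such that $\tilde h:=h+\delta u_h$ satisfies
$$d(h):=\sup\{\langle w,\tilde h\rangle-p_m(w):w\in Z,\ \|w\|\leqslant1\}>0.$$
Note that $\|\tilde h-h\|\leqslant\delta\leqslant\varepsilon$.

Divide $A$ into countably many sets $A'$, on each of which $m(h)$ has a constant value $m$ and, for some fixed $d>0$,
$$d<d(h)\leqslant(1+\delta/2)d.$$

*Step 3: the set $H:=\{\tilde h:h\in A'\}$ is $\varepsilon$-thin.* Let $h\in A'$ and $|Y|<\kappa$. Choose $w\in Z$ with $\|w\|\leqslant1$ and $\langle w,\tilde h\rangle>p_m(w)+d$. Choose $j>j(h)$ with $w\in Y_j$, and put
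$$C_1:=[\{\tilde g:g\in A',\ j(g)<j\}],\qquad C_2:=[\{\tilde g:g\in A',\ j(g)\geqslant j\}].$$
Then $C_1\subset T_j+\delta B$, and $w\leqslant p_m(w)+(1+\delta/2)d$ on $C_1$. If $j(g)\geqslant j$ then $\langle w,u_g\rangle=0$, so $w\leqslant p_m(w)$ on $C_2$.

Every $c\in[H]$ has the form $(1-t)c_1+tc_2$ with $c_i\in C_i$ and $t\in[0,1]$ (or simply lies in $C_1$, if $C_2$ is empty). If $\langle w,c\rangle>p_m(w)+d$, then $(1-t)(1+\delta/2)>1$. Hence $t<\delta/2$ and $\|c-c_1\|\leqslant4t\leqslant2\delta$. We have shown that
$$c\in[H]\ \text{ and }\ \langle w,c\rangle>p_m(w)+d\quad\Longrightarrow\quad c\in T_j+3\delta B.\tag{7.4}$$

By (7.2), there is $u\in B_{Y\cup\{w\}}$ with $h+\varepsilon u\notin T_j+4\delta B$. Then $\tilde h+\varepsilon u\notin T_j+3\delta B$, whereas
$$\langle w,\tilde h+\varepsilon u\rangle=\langle w,\tilde h\rangle>p_m(w)+d.$$
By (7.4), $\tilde h+\varepsilon u\notin[H]$, as required. ∎

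THEOREM 8. *Let $E$ be an infinite-dimensional real Banach space and $\kappa:=\operatorname{dens}E^*$. The following conditions are equivalent.*

(a) *$E$ has an equivalent norm with the Mazur intersection property.*

(b) *$E$ has an equivalent norm satisfying (S).*

(c) *$E$ has an equivalent nicely smooth norm.*

(d) *$E$ has an equivalent norm that is not the pointwise supremum of fewer than $\kappa$ elements of $E^*$.*

(e) *$E$ contains a convexly independent set of cardinality $\kappa$.*

(f) *There is $L\subset E^*$ with $\operatorname{gen}(L)\geqslant\kappa$.*

*When they hold, $\operatorname{dens}E=\kappa$, and the norm in (a) can be chosen so that the strongly exposed points of the dual ball are dense in the dual sphere.*

PROOF: ((a)$\Longrightarrow$(b)) Use the norm given by (a). A slice of the dual ball is relatively norm open and meets the sphere. It therefore contains a weak\* denting point, and with it every sufficiently small weak\* slice containing that point.

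((b)$\Longrightarrow$(c)) Use the norm given by (b). If $0\ne x^{**}\in E^{**}$, the slice of the dual ball on which $x^{**}>0$ contains a weak\* slice. The kernel of $x^{**}$ misses this weak\* slice, so it is not 1-norming.

((c)$\Longrightarrow$(d)) If a nicely smooth norm is the supremum of $A\subset E^*$, then the closed span of $A$ is 1-norming, and so equals $E^*$. Thus $|A|\geqslant\kappa$.

((d)$\Longrightarrow$(f)) Let $L$ be the dual ball of the norm in (d).

((a)$\Longrightarrow$(e)) Use the norm given by (a). Riesz's lemma and the density of the weak\* denting points give $\kappa$ weak\* denting points $h_i$ at mutual distances greater than $\frac14$. Each $h_i$ lies in a weak\* slice that contains neither $0$ nor any other $h_j$. After scaling, we obtain $x_i\in E$ with
$$\langle x_i,h_j\rangle\leqslant1<\langle x_i,h_i\rangle\qquad(i\neq j).$$
Then $h_i$ separates $x_i$ from the closed convex hull of the other $x_j$.

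((e)$\Longrightarrow$(f)) Let $\{x_i\}_{i<\kappa}$ be convexly independent. By separation and scaling, there are $h_i\in E^*$ and $r_i\in\{-1,1\}$ such that $\langle x_j,h_i\rangle\leqslant r_i<\langle x_i,h_i\rangle$ for $j\neq i$. Keep $\kappa$ indices with the same value of $r_i$. The corresponding $h_i$ form an irredundant set, since $x_i$ separates $h_i$ from the others.

((f)$\Longrightarrow$(a)) If $\kappa=\omega$, apply Lemma 3 to a sequence of singletons. Suppose that $\kappa>\omega$.

The support function of a nonempty bounded set $A\subset E^*$ is Lipschitz. By choosing a maximising sequence in $A$ for each point of a dense subset of $E$, we see that $\operatorname{gen}(A)\leqslant\operatorname{dens}E$. Hence
$$\kappa\leqslant\operatorname{gen}(L)\leqslant\sum_{n\geqslant1}\operatorname{gen}(L\cap nB)\leqslant\operatorname{dens}E\leqslant\kappa.$$
So $\operatorname{dens}E=\kappa$. These inequalities also show, after scaling, that $B$ has a subset $L'$ with $\operatorname{gen}(L')\geqslant\lambda$ for each $\lambda<\kappa$, and for $\lambda=\kappa$ when $\operatorname{cf}\kappa>\omega$.

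Let $0<\varepsilon\leqslant1$, and take the $\varepsilon$-thin sets given by Theorem 7. If $\operatorname{cf}\kappa=\omega$, split each of them into countably many subsets of cardinality less than $\kappa$. Lemma 4 now applies to every one of these sets. We obtain a countable union $G_\varepsilon$ of bounded irredundant sets with $B\subset G_\varepsilon+4\varepsilon B$. The set $\bigcup_{m,n\geqslant1}mG_{1/n}$ is dense in $E^*$, and Lemma 3 gives both (a) and the last assertion of the theorem. ∎

For spaces with enough biorthogonal systems, the separable criterion extends without change.

COROLLARY 9. *Suppose that $E$ has a biorthogonal system of cardinality $\operatorname{dens}E$, for example a fundamental one. Then the conditions of Theorem 8 hold if and only if $\operatorname{dens}E^*=\operatorname{dens}E$.*

PROOF: The vectors of a biorthogonal system are convexly independent. ∎

COROLLARY 10. *The conditions of Theorem 8 hold in each of the following cases.*

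(a) *$E$ is weakly Lindelöf determined and $(\operatorname{dens}E)^\omega=\operatorname{dens}E$. This includes every weakly compactly generated space of density $\mathfrak c$.*

(b) *$\operatorname{dens}E^*$ is a strong limit cardinal.*

(c) *Some closed subspace or quotient $F$ of $E$ satisfies those conditions, and $\operatorname{dens}F^*=\operatorname{dens}E^*$.*

PROOF: (a) Such a space has a Markushevich basis on which every element of $E^*$ is countably supported (see [9, Chapter 5]). So $|E^*|\leqslant(\operatorname{dens}E)^\omega$, and Corollary 9 applies.

(b) Condition (d) of Theorem 8 holds for the given norm. This is clear if $\kappa=\omega$. If $\kappa>\omega$ and the norm were the supremum of at most $\lambda$ functionals, with $\omega\leqslant\lambda<\kappa$, we would have $|E|\leqslant2^\lambda$ and $|E^*|\leqslant2^{2^\lambda}<\kappa$.

(c) A convexly independent set in a subspace remains so in $E$, and any lifting of a convexly independent set in a quotient is convexly independent. ∎

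COROLLARY 11. *Let $F$ be a separable Banach space with nonseparable dual. Then $F^*$ has an equivalent norm (not required to be a dual norm) with the Mazur intersection property if and only if $F$ contains no isomorphic copy of $\ell^1$.*

PROOF: By Stegall [17], $F^*$ has a biorthogonal system of cardinality $\mathfrak c=\operatorname{dens}F^*$. If $F$ contains no copy of $\ell^1$, then $|F^{**}|=\mathfrak c$ by the theorem of Odell and Rosenthal [13]. Otherwise $F^{**}$ contains a copy of $(\ell^\infty)^*$, whose density is $2^{\mathfrak c}$. Now apply Corollary 9. ∎

REMARK 12. A space has the *ball generated property* if every bounded closed convex set is an intersection of finite unions of closed balls. This follows from the Mazur intersection property and implies nice smoothness (see [6, 2]). So the existence of an equivalent norm with the ball generated property can be added to the list in Theorem 8.

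The hypothesis of Corollary 9 cannot be removed in ZFC, because of Kunen's space [10]. For the question of whether a space violating that hypothesis can be constructed in ZFC, see [11, Question 2.4].

## 6. MORE ON SLICES AND EXPOSED POINTS

By Theorem 8, Questions 2 and 3 have positive answers up to renorming. Example 1 settles Question 3 for a fixed norm, and we now do the same for Question 2. We first construct a suitable convex set. Recall that a *denting point* of a set is a point that lies in slices of arbitrarily small diameter.

LEMMA 13. *There are an infinite set $I$ and a nonempty weak\* compact convex set $K\subset\ell^\infty(I)=\ell^1(I)^*$ such that every slice of $K$ contains a weak\* slice of $K$, but $K$ has no exposed points and no denting points.*

PROOF: Put $\Gamma:=\mathbb N^{\mathbb N}\times\omega_1$. We build a tree $T$ of finite sequences, and attach sets $\Gamma_t\subset\Gamma$ and $V_t\subset[0,1]^\Gamma$ to each node $t$. At the root, these sets are $\Gamma$ and $[0,1]^\Gamma$. If $t$ has length $|t|=n$, its immediate successors are the sequences $s=t^\frown(j,v)$ with $j\in\mathbb N$ and $v\in V_t$. For such an $s$, put
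$$\Gamma_s:=\{(\sigma,\xi)\in\Gamma_t:\sigma_{n+1}=j\},\qquad V_s:=\{v'\in[0,1]^\Gamma:v'=v\text{ off }\Gamma_s\}.$$
Each $V_s$ is convex and pointwise compact, and $V_s\subset V_t$.

Let $I$ be the disjoint union of $T$ and $\Gamma$. By a *path* we mean a nonempty chain in $T$, finite or infinite, that contains all predecessors of its members. For a path $b$, define $a_b\in\ell^\infty(T)$ by $a_b(s):=2^{-|s|}$ if $s\in b$, and $a_b(s):=0$ otherwise. We write $a_t$ when $b$ is the finite path ending at $t$. Put
$$P:=\Big\{(a_b,v):b\text{ is a path and }v\in\bigcap_{s\in b}V_s\Big\},\qquad K:=[P].$$
The paths form a closed subset of $\{0,1\}^T$. For each $s$, the condition "$s\notin b$ or $v\in V_s$" is closed. So $P$ is weak\* compact. The set $U_s:=\{k\in P:k(s)\neq0\}$ is closed and open in $P$.

*There are no exposed or denting points.* Such a point would be extreme, so by Milman's theorem it would be some $k=(a_b,v)\in P$. The set $\bigcap_{s\in b}\Gamma_s$ is uncountable. A functional $\varphi\in\ell^\infty(I)^*$ vanishes at all but countably many unit vectors $e_\gamma$, so $\varphi(e_\gamma)=0$ for some $\gamma$ in this set. Changing $v(\gamma)$ to $0$ or to $1$ gives $k'\in P$ with $\varphi(k')=\varphi(k)$ and $\|k'-k\|\geqslant\frac12$. Hence $k$ is neither exposed nor denting.

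*The set $K$ is the norm-closed convex hull of the points $(a_t,v)$ with $t\in T$ and $v\in V_t$.* Let $k\in K$ be the barycentre of a Radon probability measure $\nu$ on $P$. The sets $U_s$ on any one level of $T$ are disjoint, so only countably many $U_s$ have positive measure. The union of the remaining $U_s$ is null, by inner regularity.

Fix $n$. For $|t|\leqslant n$, let $P_t$ be the closed set of those $(a_b,v)\in P$ for which $t$ is the last node of $b$ of length at most $n$. These sets partition $P$, and we have just seen that countably many of them carry $\nu$. Thus $k$ is a countable convex combination of points of the sets $[P_t]$. Every point $(a,v)$ of $[P_t]$ satisfies $v\in V_t$ and $\|a-a_t\|\leqslant2^{-n}$. Letting $n\to\infty$ proves the assertion.

*Every slice contains a weak\* slice.* Consider a slice $\{k\in K:\varphi(k)>r\}$. By the last assertion, it contains a point $k_0=(a_t,v)$ with $v\in V_t$. Put $s_j:=t^\frown(j,v)$. Let $I_j$ consist of $\Gamma_{s_j}$, the node $s_j$, and all the nodes above $s_j$. Let $N_j$ be the set of elements of the unit ball of $\ell^\infty(I)$ supported in $I_j$. Then
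$$[U_{s_j}]\subset k_0+N_j.$$
The sets $I_j$ are disjoint, so $\sum_j\sup\varphi(N_j)\leqslant\|\varphi\|$. For large $j$, therefore, $\inf\varphi([U_{s_j}])>r$. The coordinate $s_j$ equals $2^{-|s_j|}$ on $[U_{s_j}]$ and vanishes on $[P\setminus U_{s_j}]$. By Lemma 2, this coordinate determines a weak\* slice of $K$ on which $\varphi>r$. ∎

THEOREM 14. *There is a Banach space satisfying (S) such that all the exposed points and all the denting points of its dual ball lie in one weak\*-closed hyperplane through the origin. In particular, the dual ball is not the closed convex hull of its exposed points, even in the weak\* topology.*

PROOF: Take $I$ and $K$ from Lemma 13, and let $X:=\ell^1(I)\times\ell^2(J)$, where $|J|=2^{|I|}$. By Corollary 9, we can give $X$ an equivalent norm satisfying (S). Let $X_1^*$ be its dual ball. Regard $K$ as a subset of $X^*$, and scale the norm so that $K\subset\frac12X_1^*$. Put
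$$C_+:=\{1\}\times K,\qquad C_-:=-C_+,\qquad C_0:=\{0\}\times X_1^*.$$
The convex hull $C$ of these three sets is symmetric and weak\* compact, and has nonempty interior. So it is the dual ball of an equivalent norm on $E:=\mathbb R\times X$.

Consider a slice $\{c\in C:\psi(c)>r\}$, and choose $r'$ with $r<r'<\sup\psi(C)$. The set $\{\psi>r'\}$ meets one of $C_+$, $C_-$, $C_0$. It therefore contains a weak\* slice of that set, determined by some $z=(0,x)\in E$, and we may assume that $x\neq0$.

In the case of $C_0$, the maximum of $z$ on $C_0$ exceeds its maximum on $C_+\cup C_-$, because $K\subset\frac12X_1^*$. In the case of $C_\pm$, replace $z$ by $(\pm M,x)$. This does not change the slice of $C_\pm$, and for large $M$ the maximum of $z$ on $C_\pm$ exceeds its maximum on the other two sets. In every case, Lemma 2 gives a weak\* slice of $C$ on which $\psi>r$. Thus $E$ satisfies (S).

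An exposed or denting point of $C$ is extreme, so it belongs to $C_+\cup C_-\cup C_0$. If it belonged to $C_\pm$, it would be an exposed or denting point of that set, contrary to Lemma 13. Hence it lies in the hyperplane $\{0\}\times X^*$. ∎
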